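\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\as}{a_\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\one}{\mathbf 1}

\title{Sharp Gaussian Approximation for Q-Learning\\ beyond Nondegenerate MDPs and Polynomial Stepsizes}
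\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from averaged Q-learning depends on the accuracy of its Gaussian limit. For asynchronous Q-learning with Polyak--Ruppert averaging, the best known Wasserstein rate is $n^{-1/4}$. It requires unique optimal actions, a positive definite limiting covariance, and polynomial stepsizes. We remove these three restrictions. Finite MDPs with a mixing, exploring behavior policy fall into three explicit types. With polynomial stepsizes, the sharp rate is $n^{-1/4}$ for the first type and $n^{-1/6}$ for the second, and the normalized error diverges for the third. If the horizon is known, a schedule that decreases and then increases improves the two rates to $n^{-1/3}$ and $n^{-1/4}$. The update rule, the average and the Gaussian target are unchanged. For slowly varying schedules we prove matching lower bounds on every MDP with unique optimal actions and nonzero Markovian bias. In the nondegenerate case we also find the optimal leading constant for scalar projections; it is attained when the inverse stepsize follows a cycloid. Finally, on one fixed MDP, no deterministic schedule at all beats $n^{-1/3}$.
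\end{abstract}

\section{Introduction}

Asynchronous Q-learning \cite{WD92} estimates the optimal action-value function $Q^\star$ from a single trajectory, updating one coordinate per transition. Its iterates are often combined into the Polyak--Ruppert average $\bar Q_n=n^{-1}\sum_{k=1}^nQ_k$ \cite{PJ92}. Confidence sets are then built by treating $X_n=\sqrt n(\bar Q_n-Q^\star)$ as a Gaussian vector $Z_\infty\sim\N(0,\Sigma_\infty)$. We study the error of this approximation in the Wasserstein distance $\Wa$.

Bounds of order $\widetilde O(n^{-1/6})$ were proved in \cite{Liu26a} for $\Wa$ and in \cite{RSUN26} over rectangles. Liu \cite{Liu26b}, whose setting we adopt, showed that the stepsizes $\alpha_t=c_0(t+b)^{-\beta}$ give
\begin{equation}\label{eq:liu}
 \Wa(X_n,Z_\infty)=\widetilde O\bigl(n^{-1/4}+n^{\beta-1}+n^{1/2-\beta}\bigr),
\end{equation}
and that no $\beta\in(1/2,1)$ beats $n^{-1/4}$ on a two-state example. Zhang and Xie \cite{ZX26} obtained $O(n^{\beta-1}+n^{1/2-\beta})$ for Markovian stochastic approximation (SA), without logarithms and in higher-order Wasserstein distances, assuming moment bounds on the iterates. For Markovian linear SA and temporal-difference learning, the exponent $1/4$ also appears in other metrics \cite{SSMN25,WWR25}. Sharp results for polynomial stepsizes are further available for scalar Markovian recursions \cite{CQZ26}, for stochastic gradient descent \cite{BNS26}, and for linear SA with independent data \cite{BMNS26}, where there is no Markovian bias.

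Both \cite{Liu26b} and \cite{ZX26} assume a quadratic bound on the nonlinear remainder, which rules out tied optimal actions. Both assume $\Sigma_\infty\succ0$, which fails as soon as one transition is deterministic. Relaxing these assumptions, and treating other stepsize schedules, are posed as open problems in \cite{Liu26b}. We therefore ask:
\begin{center}
\textit{For which MDPs is averaged Q-learning approximately Gaussian,\\ and what is the best rate that a choice of stepsizes can deliver?}
\end{center}

\subsection{Overview of Main Results}

The first answer depends on the subspace $\cV$ that the noise reaches under the linearized dynamics. If some vector of $\cV$ distinguishes two optimal actions of one state (Type III), then $X_n$ diverges. Otherwise the Gaussian limit holds, with or without ties. Its rate depends on whether $\cV$ is confined to the noisy coordinates (Type I, $\theta=1$) or not (Type II, $\theta=1/2$). The MDPs covered by \eqref{eq:liu} are all of Type I.

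For every schedule whose inverse has small increments, Theorem~\ref{thm:upper} gives
\[
 \Wa(X_n,Z_\infty)\lesssim
 \underbrace{\frac1{\sqrt n}\sum_{t<n}\alpha_t}_{\text{bias}}
 +\underbrace{\Bigl\{\frac1{n\alpha_{n-1}}+\frac1n\sum_{t=1}^{n-1}\Bigl(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Bigr)^2\Bigr\}^{\theta}}_{\text{covariance discrepancy}} .
\]
There are no hidden logarithms. The bound shows that the term $n^{\beta-1}$ in \eqref{eq:liu} is caused by the small \emph{final} stepsize. Running a polynomial schedule forward for $n/2$ steps and then backward reduces it to $n^{2\beta-2}$ and leaves the order of the bias unchanged. The resulting optimal rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Type I & Type II\\ \hline
Nonincreasing or horizon-free schedules & $n^{-1/4}$ & $n^{-1/6}$\\
Horizon-dependent schedules & $n^{-1/3}$ & $n^{-1/4}$\\ \hline
\end{tabular}
\end{center}
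The upper left entry is due to \cite{Liu26b,ZX26} for polynomial stepsizes, unique optimal actions and $\Sigma_\infty\succ0$.

We prove optimality in three senses. Theorem~\ref{thm:lower} matches all four entries on every MDP with unique optimal actions and nonzero Markovian bias, among schedules that satisfy a finite-horizon form of the Polyak--Juditsky conditions. Theorem~\ref{thm:cycloid} finds the best constant in front of $n^{-1/3}$ for scalar projections when $\Sigma_\infty\succ0$. Theorem~\ref{thm:all} proves the Type I column on one fixed MDP for arbitrary stepsizes in $[0,1]$.

\section{Preliminaries}

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $r(s,a)\in[0,1]$ and $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. For $q\in\R^d$ let $V(q)(s)=\max_aq(s,a)$. Then $Q^\star\in[0,H]^d$ is the fixed point of $\mathcal Tq=r+\gamma PV(q)$. Write $V^\star=V(Q^\star)$, let $\mathcal A^\star(s)$ be the set of optimal actions at $s$, and fix $\pi^\star(s)\in\mathcal A^\star(s)$.

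A fixed behavior policy generates a trajectory from an arbitrary initial distribution. The triples $Y_t=(s_t,a_t,s_{t+1})$ form a Markov chain on $\{(s,a,s'):P(s'\mid s,a)>0\}$ with kernel $K$ and stationary law $\bar\mu(s,a,s')=\mu(s,a)P(s'\mid s,a)$. The following assumption is in force throughout.

\begin{assumption}[Mixing and exploration]\label{ass:mix}
For some $C_{\rm mix},c_{\rm mix}>0$ and all $j\ge0$, $\sup_y\|K^j(y,\cdot)-\bar\mu\|_{\rm TV}\le C_{\rm mix}e^{-c_{\rm mix}j}$. Also, $\rho=\min_{s,a}\mu(s,a)>0$.
\end{assumption}

Consequently, if $\bar\mu F=0$, then the \emph{Poisson solution} $h=\sum_{j\ge0}K^jF$ satisfies $h-Kh=F$ and $\sup|h|\le C\sup|F|$. We set $D=\operatorname{diag}(\mu)$, $\as=\rho(1-\gamma)$ and $\cF_t=\sigma(Y_0,\dots,Y_t)$.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $\mathbf e_x$ is the basis vector of the pair $x=(s,a)$. For matrices, $\|\cdot\|=\|\cdot\|_\infty$ is the maximum absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. We write $\Wa(X,Z)=\sup|\E h(X)-\E h(Z)|$, with the supremum over Euclidean $1$-Lipschitz $h$. Positive constants $c,C,n_0$ may depend on the MDP, the behavior policy and the first stepsize $\alpha_0$. They do not depend on $n$ or on the other stepsizes. In statements about a specific family of schedules they may also depend on that family.

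\section{Main Results}

For $y=(x,s')$ let $U(q,y)=\mathbf e_x\{r(x)+\gamma V(q)(s')-q(x)\}$. From a deterministic $Q_0\in[0,H]^d$ and with deterministic stepsizes $\alpha_t\in[0,1]$, the algorithm is
\[
 Q_{t+1}=Q_t+\alpha_tU(Q_t,Y_t),\qquad \Delta_t=Q_t-Q^\star,\qquad X_n=\frac1{\sqrt n}\sum_{k=1}^n\Delta_k .
\]
Each update is a convex combination of numbers in $[0,H]$. Hence $|\Delta_t|\le C$ and $|\Delta_{t+1}-\Delta_t|\le C\alpha_t$.

\subsection{Assumptions}

The stationary mean of $U(q,\cdot)$ is $B(q)=D(\mathcal Tq-q)$. Define
\begin{gather*}
 \varepsilon(y)=U(Q^\star,y),\qquad \widehat A(y)=\mathbf e_x(\mathbf e_x-\gamma\mathbf e_{(s',\pi^\star(s'))})^\top,\qquad A=\bar\mu\widehat A,\\
 \varphi(\delta)=B(Q^\star+\delta)+A\delta,\qquad f_\delta(y)=U(Q^\star+\delta,y)-\varepsilon(y)-B(Q^\star+\delta).
\end{gather*}
By the Bellman equation, $\varepsilon_t=\varepsilon(Y_t)$ is a martingale difference sequence and $K\varepsilon=0$. The function $f_\delta$ is centered under $\bar\mu$, Lipschitz in $\delta$, and zero at $\delta=0$. The remainder is
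\begin{equation}\label{eq:phi}
 \varphi(\delta)(x)=\gamma\mu(x)\sum_{s'}P(s'\mid x)\{V(Q^\star+\delta)(s')-V^\star(s')-\delta(s',\pi^\star(s'))\},
\end{equation}
and every brace is nonnegative. For $\alpha\in[0,1]$, the matrix $I-\alpha A$ has nonnegative entries, diagonal entries at least $1-\alpha$, and norm at most $1-\as\alpha$. In particular $A$ is invertible. The Gaussian target is
\[
 Z_\infty\sim\N(0,\Sigma_\infty),\qquad \Sigma_\infty=A^{-1}SA^{-\top},\qquad S=\bar\mu(\varepsilon\varepsilon^\top).
\]
Here $S$ is diagonal, with $S_{xx}=\gamma^2\mu(x)\operatorname{Var}_{s'\sim P(\cdot\mid x)}V^\star(s')$. Call a pair $x$ \emph{noisy} if $S_{xx}>0$ and \emph{noiseless} otherwise. Let $\Pi$ be the projection onto the noisy coordinates, let $\Pi_0=I-\Pi$, and put
\[
 \cV=\operatorname{span}\{A^k\mathbf e_x:\ x\text{ noisy},\ k\ge0\}.
\]

\begin{definition}[Types]
Ties are \emph{harmless} if $\delta(s,a)=\delta(s,\pi^\star(s))$ for all $\delta\in\cV$, $s\in\mathcal S$ and $a\in\mathcal A^\star(s)$. The MDP, together with its behavior policy, is of
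\begin{itemize}
\item \emph{Type I} if ties are harmless and $\cV=\ran\Pi$; we then set $\theta=1$;
\item \emph{Type II} if ties are harmless and $\cV\ne\ran\Pi$; we then set $\theta=1/2$;
\item \emph{Type III} if ties are not harmless.
\end{itemize}
\end{definition}

If ties are harmless, the matrices $A$ of all optimal policies agree on $\cV$. Thus the type does not depend on $\pi^\star$, and neither does $\Sigma_\infty$ in Types I and II. The equality $\cV=\ran\Pi$ says that no noiseless pair can lead in one step to a state $s'$ for which $(s',\pi^\star(s'))$ is noisy.

\begin{remark}
The assumptions of \cite{Liu26b} amount to unique optimal actions (Lemma A.2 there) and $\Pi=I$, so they imply Type I. Every deterministic MDP satisfying Assumption~\ref{ass:mix} is also of Type I, whatever its ties, since $\cV=\{0\}$.

For the other types, take two states and two actions. Let state $1$ move to either state with probability $1/2$, and let state $2$ return to state $1$. Put $r(1,\cdot)=(1/2,0)$ and $r(2,\cdot)=(1,1)$. This MDP is of Type II if the behavior policy picks the two actions at state $2$ equally often, and of Type III otherwise.
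\end{remark}

We next describe the stepsizes, which may depend on the horizon $n\ge2$. Write $u_t=1/\alpha_t$ and
\[
 T_n=\sum_{t<n}\alpha_t,\qquad
 \cE_n=\frac1n\Bigl\{u_{n-1}+\sum_{t=1}^{n-1}(u_t-u_{t-1})^2\Bigr\},\qquad
 \Omega_n=\log n+\sum_{t<n}\alpha_t^2+\sum_{t=1}^{n-1}\Bigl|\frac{\alpha_{t-1}}{\alpha_t}-1\Bigr| .
\]

\begin{definition}[Schedules]
A schedule $(\alpha_0,\dots,\alpha_{n-1})\in(0,1]^n$ is \emph{regular} if $|u_t-u_{t-1}|\le\as/4$ for $1\le t<n$. A \emph{Polyak--Juditsky (PJ) family} consists of one regular schedule for each $n$, with a common $\alpha_0$, such that $\Omega_n=o(T_n)$.
\end{definition}

The PJ condition is an averaged version of the classical requirements $\alpha_t\to0$ and $\alpha_{t-1}/\alpha_t-1=o(\alpha_t)$ \cite{PJ92}. Our main examples are
\begin{equation}\label{eq:schedules}
 \text{polynomial: }\ \alpha_t=c_0(t+b)^{-\beta},\qquad
 \text{mirrored: }\ \alpha_t=c_0\bigl(\min\{t,n-1-t\}+b\bigr)^{-\beta}.
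\end{equation}
As in \cite{Liu26b}, we take $1/2<\beta<1$, $b\ge1$, $\alpha_0\le1$ and $\beta b^{\beta-1}/c_0\le\as/4$. The last condition gives regularity. Both are PJ families, because $T_n\asymp n^{1-\beta}$ and $\Omega_n=O(\log n)$.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let the schedule be regular.
\begin{enumerate}
\item[(a)] In Types I and II, for every $n\ge2$,
\[
 \Wa(X_n,Z_\infty)\le C\Bigl\{\frac{T_n}{\sqrt n}+\cE_n^{\theta}\Bigr\}.
\]
\item[(b)] In Type III, for every $n\ge n_0$,
\[
 \frac c{\sqrt n}\sum_{t\le n/2}\sqrt{\alpha_t}-\frac{CT_n}{\sqrt n}\le|\E X_n|\le(\E|X_n|^2)^{1/2}\le\frac C{\sqrt n}\sum_{t<n}\sqrt{\alpha_t}.
\]
\end{enumerate}
\end{theorem}

Polynomial stepsizes have $\cE_n=O(n^{\beta-1})$, and mirrored stepsizes have $\cE_n=O(n^{2\beta-2})$. Substituting these estimates gives the following rates.

\begin{corollary}\label{cor:upper}
In Types I and II,
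\[
 \Wa(X_n,Z_\infty)\le C\begin{cases}n^{1/2-\beta}+n^{\theta(\beta-1)}&\text{for polynomial stepsizes},\\ n^{1/2-\beta}+n^{2\theta(\beta-1)}&\text{for mirrored stepsizes}.\end{cases}
\]
In Type I this is $O(n^{-1/4})$ for polynomial stepsizes with $\beta=3/4$, and $O(n^{-1/3})$ for mirrored stepsizes with $\beta=5/6$. In Type II it is $O(n^{-1/6})$ for polynomial stepsizes with $\beta=2/3$, and $O(n^{-1/4})$ for mirrored stepsizes with $\beta=3/4$. In Type III, both schedules give $\Wa(X_n,Z)\asymp n^{(1-\beta)/2}$ for every fixed integrable $Z$.
\end{corollary}

In Type III, the Paley--Zygmund inequality also shows that $X_n$ is not tight. So for the schedules \eqref{eq:schedules}, the central limit theorem holds if and only if ties are harmless. A bias of order $\sqrt\alpha$ caused by nonsmoothness was found earlier for constant stepsizes in \cite{ZHCX24}.

We now outline the proof; details are in Appendix~\ref{app:upper}. Let $\Phi_{i:j}=\prod_{k=i}^j(I-\alpha_kA)$, with empty products equal to $I$. Suppressing the horizon, define
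\[
 G_t=\sum_{k=t+1}^n\Phi_{t+1:k-1}\quad(-1\le t<n),\qquad W_t=\alpha_tG_t,\qquad M_n=\frac1{\sqrt n}\sum_{t<n}W_t\varepsilon_t .
\]

\paragraph{The Error Decomposition.}
The error satisfies $\Delta_{t+1}=(I-\alpha_tA)\Delta_t+\alpha_t\{\varepsilon_t+f_{\Delta_t}(Y_t)+\varphi(\Delta_t)\}$. In the spirit of the perturbation expansion of \cite{AMP00}, write $\Delta_t=J_t+R_t+N_t$, where $J_0=N_0=0$, $R_0=\Delta_0$, and
\begin{equation}\label{eq:split}
\begin{aligned}
 J_{t+1}&=(I-\alpha_tA)J_t+\alpha_t\varepsilon_t,\\
 R_{t+1}&=(I-\alpha_tA)R_t+\alpha_tf_{\Delta_t}(Y_t),\\
 N_{t+1}&=(I-\alpha_tA)N_t+\alpha_t\varphi(\Delta_t).
\end{aligned}
\end{equation}
Then $n^{-1/2}\sum_{k=1}^nJ_k=M_n$. The Markovian error $R_t$ is of order $\alpha_t$.

\paragraph{The Nonlinearity Error.}
With ties, $\varphi$ is of first order at zero, and the quadratic bound used in earlier work is false. However, the leading fluctuation $J_t$ lies in $\cV$. If ties are harmless, adding a vector of $\cV$ does not change $\varphi$ near zero, and $N_t$ is still of order $\alpha_t$. Otherwise $J_t$ creates a nonnegative drift of order $\sqrt{\alpha_t}$, which leads to part (b).

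\paragraph{Gaussian Approximation for $M_n$.}
We keep the exact weights, as in \cite{WWR25,SSMN25,ZX26,Liu26b}. A Lindeberg argument gives an error of order $\Omega_n/\sqrt n$. It needs no lower bound on the eigenvalues of the covariance.

\paragraph{The Covariance Discrepancy.}
Since $G_{t-1}=I+(I-\alpha_tA)G_t$, the error in the weights is an exact increment:
\begin{equation}\label{eq:increment}
 \Lambda_t:=AW_t-I=G_t-G_{t-1},\qquad 0\le t<n .
\end{equation}
The terms linear in $\Lambda_t$ therefore telescope, and $AM_n$ is close to $\N(0,S+\Gamma_n)$, where
\[
 \Gamma_n=\frac1n\sum_{t<n}\Lambda_tS\Lambda_t^\top,\qquad \tr\Gamma_n\le C\cE_n .
\]
A small excess variance moves a nondegenerate Gaussian by an amount of the same order. It moves a point mass by its square root. In Type I the noiseless coordinates receive no excess variance, whereas in Type II they do. This explains the exponent $\theta$.

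\subsection{Lower Bound}

For MDPs with unique optimal actions, define the Markovian bias
\[
 v=-A^{-1}\sum_{j\ge1}\E_{\bar\mu}\bigl[\widehat A(Y_j)\varepsilon(Y_0)\bigr].
\]
This is the first-order bias coefficient known from constant-stepsize SA \cite{HCX22,ZX24}.

\begin{theorem}\label{thm:lower}
Suppose that optimal actions are unique and $v\ne0$. For every PJ family and all sufficiently large $n$,
\[
 \Wa(X_n,Z_\infty)\asymp\frac{T_n}{\sqrt n}+\tr\Gamma_n+\sqrt{\tr(\Pi_0\Gamma_n)}
 \ \ge\ c\Bigl\{\frac{T_n}{\sqrt n}+T_n^{-2\theta}+(n\alpha_{n-1})^{-\theta}\Bigr\}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, has two parts. The first identifies the bias.

\begin{proposition}\label{prop:bias}
If optimal actions are unique and the schedule is regular, then
\[
 \E\Bigl|X_n-M_n-\frac{T_n}{\sqrt n}v\Bigr|\le C\sqrt{\Omega_nT_n/n}.
\]
\end{proposition}

The second shows that a small total stepsize, or a small final stepsize, forces a covariance discrepancy.

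\begin{proposition}\label{prop:cov}
In Types I and II with $S\ne0$, every regular schedule with $n\ge n_0$ satisfies
\[
 \tr\Gamma_n+\sqrt{\tr(\Pi_0\Gamma_n)}+n^{-1/2}\ge c\{T_n^{-2\theta}+(n\alpha_{n-1})^{-\theta}\}.
\]
\end{proposition}

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, $\Wa(X_n,Z_\infty)\ge cn^{-\theta/(1+2\theta)}$ for all large $n$. The stronger bound $cn^{-\theta/(2+2\theta)}$ holds for all large $n$ if the schedules are nonincreasing. It holds for infinitely many $n$ if they are horizon-free, that is, initial segments of one sequence.
\end{corollary}

\begin{proof}
The first claim follows by minimizing $T/\sqrt n+T^{-2\theta}$ over $T$. A nonincreasing schedule has $n\alpha_{n-1}\le T_n$, so we may minimize $T/\sqrt n+T^{-\theta}$ instead. For a single sequence, suppose the distance is $o(n^{-\theta\nu})$, where $\nu=1/(2+2\theta)$. Then $T_n=o(n^\nu)$ and $n^{1-\nu}\alpha_{n-1}\to\infty$. Summing the second relation contradicts the first.
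\end{proof}

\begin{remark}
The condition $v\ne0$ occurs in both types. The example of \cite{Liu26b} is of Type I and has $v=(248/1125,-34/375)^\top$. For Type II, take one action, transition rows $(1/2,1/2)$ and $(1,0)$, and $r=(0,1)^\top$. Then $\mu=(2/3,1/3)$ and $V^\star(2)-V^\star(1)=2/(2+\gamma)$, so
\[
 (Av)_2=\gamma\sum_{j\ge1}(-1/2)^{j-1}\,\E_{\bar\mu}[\one\{s_1=2\}\varepsilon_0(1)]=\frac{2\gamma^2}{9(2+\gamma)}\ne0 .
\]
On this MDP no polynomial schedule beats $n^{-1/6}$. Thus \eqref{eq:liu} becomes false if its covariance assumption is simply dropped.
\end{remark}

\section{Optimal Stepsize Schedules}

\subsection{The Optimal Constant}

The mirrored schedule has the optimal order. In the nondegenerate case we can also determine the optimal shape. Let $g:[0,1]\to[0,2]$ be the cycloid arch
\[
 g\Bigl(\frac{\phi-\sin\phi}{2\pi}\Bigr)=1-\cos\phi,\qquad 0\le\phi\le2\pi .
\]
For $\tau>0$ put $\tau_n=\tau n^{1/6}$, and define the \emph{cycloid schedule} by
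\begin{equation}\label{eq:cycloid}
 \frac1{\alpha_t}=\frac1{\alpha_0}+\min\Bigl\{\frac{\as}4\min\{t,n-1-t\},\ \frac{n-1}{\tau_n}\,g\Bigl(\frac t{n-1}\Bigr)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:cycloid}
Suppose that optimal actions are unique and $\Sigma_\infty\succ0$. Let $z\in\R^d$ satisfy $z^\top v\ne0$, let $\xi\sim\N(0,1)$, and put
\[
 \kappa_z=\frac{2\pi^2\,z^\top A^{-1}\Sigma_\infty A^{-\top}z}{(z^\top\Sigma_\infty z)^{1/2}},\qquad F_z(\tau)=\E\bigl|\tau z^\top v+\kappa_z\tau^{-2}\xi\bigr| .
\]
Every PJ family satisfies
\[
 \liminf_{n\to\infty}n^{1/3}\,\Wa(z^\top X_n,z^\top Z_\infty)\ge\min_{\tau>0}F_z(\tau).
\]
For each $\tau>0$, the schedules \eqref{eq:cycloid} form a PJ family for which the limit exists and equals $F_z(\tau)$. Hence the lower bound is attained.
\end{theorem}

Apart from the truncation near the two ends, the MDP and the direction $z$ affect the optimal schedule only through the scale $\tau$.

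\subsection{Arbitrary Schedules}

Irregular schedules, such as those with pauses or isolated large steps, might conceivably cancel the bias. The next instance rules this out. Let $\mathcal S=\{1,2,3,4\}$, $\mathcal A=\{0,1,2\}$ and $\gamma=1/4$. For every $s$ let
\begin{equation}\label{eq:instance}
\begin{gathered}
 P(\cdot\mid s,0)=(\tfrac12,\tfrac12,0,0),\quad P(\cdot\mid s,1)=(\tfrac12,0,\tfrac14,\tfrac14),\quad P(\cdot\mid s,2)=(\tfrac12,0,0,\tfrac12),\\
 r(\cdot,0)=(\tfrac34,\tfrac34,1,\tfrac12),\qquad r(\cdot,1)=r(\cdot,2)=0 .
\end{gathered}
\end{equation}
The behavior policy is uniform and $s_0$ is stationary. Assumption~\ref{ass:mix} holds, action $0$ is uniquely optimal, and $V^\star=(1,1,5/4,3/4)$. The noiseless pairs are exactly the pairs $(s,0)$, so the instance is of Type I, with singular $\Sigma_\infty$. Initialize $Q_0(s,0)=V^\star(s)$ and $Q_0(s,1)=Q_0(s,2)=0$.

\begin{theorem}\label{thm:all}
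On \eqref{eq:instance}, there are absolute constants $c,n_0$ such that for $n\ge n_0$:
\begin{enumerate}
\item[(a)] every schedule in $[0,1]^n$ gives $\Wa(X_n,Z_\infty)\ge cn^{-1/3}$;
\item[(b)] every schedule in $[0,1]^n$ gives $\max_{n/2\le k\le n}\Wa(X_k,Z_\infty)\ge cn^{-1/4}$;
\item[(c)] every nonincreasing schedule in $[0,1]^n$ gives $\Wa(X_n,Z_\infty)\ge cn^{-1/4}$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:upper} matches all three bounds up to constants. Part (b) shows that knowledge of the horizon is necessary for any guarantee better than $n^{-1/4}$.

\section{Conclusion and Future Work}

We characterized the MDPs on which averaged asynchronous Q-learning has a Gaussian limit, and found the optimal Wasserstein rates for both types where it does. Under the assumptions of earlier work, a change of schedule alone improves the rate from $n^{-1/4}$ to $n^{-1/3}$.

Several questions remain. We have not tracked the dependence of $C$ on $d$, $\gamma$, $\rho$ and the mixing time. Theorem~\ref{thm:lower} does not cover instances with $v=0$ or with harmless ties, some of which may allow faster rates. Our lower bound for completely arbitrary schedules concerns one Type I instance; for nondegenerate or Type II instances, optimality is proved among PJ families only.

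\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The proof rests on Propositions~\ref{prop:rem} and~\ref{prop:clt}. The moment and weight estimates are in Section~\ref{app:specific}, and two elementary lemmas are in Section~\ref{app:support}.

For regular schedules we set $\alpha_n=\alpha_{n-1}$. Regularity means $|\alpha_t/\alpha_{t+1}-1|\le\as\alpha_t/4$, and it gives $u_t\le u_0+t/4$. Hence $T_n\ge c\log n$ and
\begin{equation}\label{eq:reg}
 |\alpha_{t+1}-\alpha_t|\le C\alpha_t^2,\qquad |\log(\alpha_{t+1}/\alpha_t)|\le\alpha_t,\qquad \log2\le\Omega_n\le CT_n .
\end{equation}
Let $h_\delta$ be the Poisson solution for $f_\delta$. It is Lipschitz in $\delta$, uniformly in $y$, and $h_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Proposition~\ref{prop:rem} gives $\E|X_n-M_n|\le CT_n/\sqrt n$. Since $AZ_\infty\sim\N(0,S)$, Proposition~\ref{prop:clt} and Lemma~\ref{lem:gauss} give
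\[
 \Wa(X_n,Z_\infty)\le C\bigl\{T_n/\sqrt n+\tr\Gamma_n+\sqrt{\tr(\Pi_0\Gamma_n)}\bigr\}.
\]
By Lemma~\ref{lem:weights}, $\tr(\Pi_0\Gamma_n)\le\tr\Gamma_n\le C\min\{1,\cE_n\}$. This settles Type II. In Type I, each $\Lambda_t$ is a polynomial in $A$ and so preserves $\ran\Pi$. Therefore $\Pi_0\Gamma_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
The upper bound follows from Lemma~\ref{lem:moments} and Minkowski's inequality. For the lower bound, choose $s$ and $a\in\mathcal A^\star(s)$ such that the linear form $\ell\delta=\delta(s,a)-\delta(s,\pi^\star(s))$ does not vanish on $\cV$. Some pair leads to $s$ with positive probability, because $\rho>0$. So \eqref{eq:phi} gives $\one^\top\varphi(\delta)\ge c(\ell\delta)_+$. Also $N_t\ge0$ coordinatewise.

We first show that
\begin{equation}\label{eq:fluct}
 \E(\ell J_t)_+\ge c\sqrt{\alpha_t}-C\alpha_t .
\end{equation}
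It suffices to treat $\alpha_t$ below a small constant. By mixing, $\E\varepsilon_k\varepsilon_k^\top\succeq S/2$ for all $k$ at least some constant $k_0$. Let $k_1$ be the largest index with $\sum_{k=k_1}^{t-1}\alpha_k\ge1$. Since $\alpha_k\ge c$ for $k\le k_0$, \eqref{eq:reg} shows that $k_1$ exists and $k_1\ge k_0$. For $k_1\le k<t$, it also gives $\alpha_k\asymp\alpha_t$, and thus $\Phi_{k+1:t-1}=\exp(-A\sum_{j=k+1}^{t-1}\alpha_j)+O(\alpha_t)$. Martingale orthogonality and a Riemann sum now give
\[
 \E(\ell J_t)^2\ge\frac12\sum_{k=k_1}^{t-1}\alpha_k^2|\ell\,\Phi_{k+1:t-1}S^{1/2}|^2\ge c\alpha_t\Bigl(\int_0^1|\ell e^{-Ax}S^{1/2}|^2dx-C\alpha_t\Bigr).
\]
The integral is positive. Otherwise $\ell A^kS^{1/2}=0$ for all $k$, and $\ell$ would vanish on $\cV$. By Burkholder's inequality and Lemma~\ref{lem:compare}, $\E(\ell J_t)^4\le C\alpha_t^2$. A centered variable $X$ satisfies $2\E X_+=\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$. This proves \eqref{eq:fluct}.

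Next let $t\le n/2$ and $n\ge n_0$. The sum defining $G_t$ contains all the products with at most $u_t/8$ factors, and there are at least $u_t/8$ of them. Their stepsizes are at most $2\alpha_t$, so their diagonal entries are at least $3/4$. Hence the diagonal entries of the nonnegative matrix $W_t$ are at least $3/32$, and
\[
 \mathsf B:=\sum_{k=1}^n\one^\top\E N_k=\sum_{t<n}\one^\top W_t\,\E\varphi(\Delta_t)\ge c\sum_{t\le n/2}\E(\ell\Delta_t)_+ .
\]
On the other hand, $(\ell J_t)_+\le(\ell\Delta_t)_++\one^\top N_t+2|R_t|$. Take expectations, sum over $t\le n/2$, and use \eqref{eq:fluct} and Proposition~\ref{prop:rem}. This gives $\mathsf B\ge c\sum_{t\le n/2}\sqrt{\alpha_t}-CT_n$. Finally, $\sqrt n\,\one^\top\E X_n\ge\mathsf B-CT_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rem}}

\begin{proposition}\label{prop:rem}
For a regular schedule and $0\le t\le n$, $\E|R_t|\le C\alpha_t$. In Types I and II, also $\E|N_t|\le C\alpha_t$.
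\end{proposition}

\begin{proof}
We use the standard Poisson decomposition \cite{BMP90}. With $\zeta_t=h_{\Delta_t}(Y_t)$,
\begin{equation}\label{eq:poisson}
 f_{\Delta_t}(Y_t)=\zeta_t-\zeta_{t+1}+m_{t+1}+p_t,
\end{equation}
where $m_{t+1}=\zeta_{t+1}-Kh_{\Delta_{t+1}}(Y_t)$ and $p_t=Kh_{\Delta_{t+1}}(Y_t)-Kh_{\Delta_t}(Y_t)$. Since $\Delta_{t+1}$ is $\cF_t$-measurable, the $m_{t+1}$ are martingale differences. Lemma~\ref{lem:moments} gives $\E|m_{t+1}|^2\le C\alpha_t$. Moreover $|\zeta_t|\le C$ and $|p_t|\le C\alpha_t$.

Put $\widetilde R_t=R_t+\alpha_t\zeta_t$. Then
\[
 \widetilde R_{t+1}=(I-\alpha_tA)\widetilde R_t+\alpha_tm_{t+1}+\{\alpha_tp_t+\alpha_t^2A\zeta_t+(\alpha_{t+1}-\alpha_t)\zeta_{t+1}\}.
\]
The brace is $O(\alpha_t^2)$ on every path. By Lemma~\ref{lem:compare}, the braces and the initial value contribute at most $C\alpha_t$ to $\widetilde R_t$. The martingale part has second moment at most $C\sum_{k<t}\alpha_k^3\prod_{j=k+1}^{t-1}(1-\as\alpha_j)$, which is at most $C\alpha_t^2$ by the same lemma. This proves the first claim.

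For the second, restrict the maximum in \eqref{eq:phi} to optimal actions:
\[
 \varphi_0(\delta)(x)=\gamma\mu(x)\sum_{s'}P(s'\mid x)\Bigl\{\max_{a\in\mathcal A^\star(s')}\delta(s',a)-\delta(s',\pi^\star(s'))\Bigr\}.
\]
The maps $\varphi$ and $\varphi_0$ are Lipschitz and agree near zero, so
\begin{equation}\label{eq:local}
 |\varphi(\delta)-\varphi_0(\delta)|\le C|\delta|^4 .
\end{equation}
Coordinate $x$ of $(I-\alpha A)\delta+\alpha\varphi_0(\delta)$ equals
\[
 (1-\alpha\mu(x))\delta(x)+\alpha\gamma\mu(x)\sum_{s'}P(s'\mid x)\max_{a\in\mathcal A^\star(s')}\delta(s',a).
\]
Its absolute value is at most $(1-\as\alpha)\|\delta\|_\infty$. Since $J_t\in\cV$ and ties are harmless,
\[
 \varphi_0(\Delta_t)=\varphi_0(N_t+R_t)=\varphi_0(N_t)+O(|R_t|).
\]
Inserting these facts into \eqref{eq:split} gives
\[
 \E\|N_{t+1}\|_\infty\le(1-\as\alpha_t)\E\|N_t\|_\infty+C\alpha_t(\E|R_t|+\E|\Delta_t|^4).
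\]
The last term is at most $C\alpha_t^2$, so Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}

\begin{proposition}\label{prop:clt}
For a regular schedule, $\Wa(AM_n,\N(0,S+\Gamma_n))\le C\Omega_n/\sqrt n$.
\end{proposition}

We use Lindeberg replacement; see \cite{Rol18,Sri24,WWR25} for related martingale bounds in $\Wa$. The errors are summed with the log-determinant inequality familiar from linear bandits \cite{APS11}.

\begin{proof}
Write $\varepsilon(y)=S^{1/2}\eta(y)$, with $\eta$ supported on the noisy coordinates. Then $\eta$ is bounded and $\bar\mu(\eta\eta^\top)=\Pi$. Set
\[
 \eta_t=\eta(Y_t),\qquad B_t=W_tS^{1/2},\qquad \Xi_t=\sum_{k<t}B_k\eta_k,\qquad P_t=I+\sum_{k=t}^{n-1}B_kB_k^\top .
\]
The numbers $q_t=\|P_{t+1}^{-1/2}B_t\|_F^2$ are bounded by Lemma~\ref{lem:weights}, and $\det P_t\ge(1+q_t)\det P_{t+1}$. Therefore $\sum_tq_t\le C\log\det P_0\le C\log n$.

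Let $\psi$ be $1$-Lipschitz and let $Z$ be an independent standard Gaussian vector. Put $\psi_t(x)=\E\psi(x+P_t^{1/2}Z)$, so that $\psi_t(x)=\E\psi_{t+1}(x+B_tZ)$. Gaussian integration by parts gives
\[
 |D^2\psi_t(x)[y,z]|\le|y||z|,\qquad |D^3\psi_t(x)[y,z,w]|\le2|y|\,|P_t^{-1/2}z|\,|P_t^{-1/2}w| .
\]
Now telescope:
\[
 \E\psi_n(\Xi_n)-\psi_0(0)=\sum_{t<n}\E\{\psi_{t+1}(\Xi_t+B_t\eta_t)-\psi_{t+1}(\Xi_t+B_tZ)\}.
\]
Expand each summand around $\Xi_t$. The linear terms have mean zero, and the cubic remainders have expected size at most $Cq_t$. Let $\mathsf H_t=B_t^\top D^2\psi_{t+1}(\Xi_t)B_t$, and let $\Theta$ be the Poisson solution for $\eta\eta^\top-\Pi$. Since $\mathsf H_t=\Pi\mathsf H_t\Pi$ is $\cF_t$-measurable, the quadratic term is
\[
 \tfrac12\E\langle\mathsf H_t,\eta_t\eta_t^\top-\Pi\rangle=\tfrac12\E\langle\mathsf H_t,\Theta(Y_t)-\Theta(Y_{t+1})\rangle .
\]
By summation by parts, the sum of these terms is at most $C+C\sum_{t\ge1}\E\|\mathsf H_t-\mathsf H_{t-1}\|$ in absolute value.

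Replacing $B_{t-1}$ by $B_t$ in the two outer factors of $\mathsf H_{t-1}$ costs at most $C\|W_t-W_{t-1}\|$. What remains of $\mathsf H_t-\mathsf H_{t-1}$ is
\[
 B_t^\top\,\E_Z\{D^2\psi_{t+1}(\Xi_t)-D^2\psi_{t+1}(\Xi_{t-1}+B_tZ)\}\,B_t .
\]
This is $O(q_t)$, by the third-derivative bound and $|\Xi_t-\Xi_{t-1}|\le C$. Lemma~\ref{lem:weights} now yields $|\E\psi_n(\Xi_n)-\psi_0(0)|\le C\Omega_n$. Removing the extra $\N(0,I)$ smoothing from both sides costs at most $2\sqrt d$. Rescaling, we obtain
\[
 \Wa(AM_n,\N(0,\mathsf C_n))\le C\Omega_n/\sqrt n,\qquad \mathsf C_n=\frac1n\sum_{t<n}(I+\Lambda_t)S(I+\Lambda_t)^\top .
\]
By \eqref{eq:increment}, $\bar\Lambda=n^{-1}\sum_t\Lambda_t=(I-G_{-1})/n=O(1/n)$. With independent standard Gaussian vectors $Z,Z_0,\dots,Z_{n-1}$, the vector
\[
 (I+\bar\Lambda)S^{1/2}Z+n^{-1/2}\sum_{t<n}(\Lambda_t-\bar\Lambda)S^{1/2}Z_t
\]
has law $\N(0,\mathsf C_n)$. Deleting both occurrences of $\bar\Lambda$ changes it by $O(1/n)$ in $L^2$ and produces the law $\N(0,S+\Gamma_n)$.
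\end{proof}

\subsection{Problem Specific Bounds}\label{app:specific}

\begin{lemma}\label{lem:moments}
For a regular schedule and $0\le t\le n$, $\E|\Delta_t|^4\le C\alpha_t^2$.
\end{lemma}

\begin{proof}
We smooth the maximum norm, as in \cite{CMSS21,Liu26b}, and add a Poisson correction. Choose an even $q$ with $(1-\as)d^{1/q}\le1-\as/2$, and put $\Upsilon(\delta)=\|\delta\|_q^4$. This function is $C^2$, with $|\nabla\Upsilon(\delta)|\le C|\delta|^3$ and $\|D^2\Upsilon(\delta)\|\le C|\delta|^2$.

Bellman contraction gives $\|\delta+B(Q^\star+\delta)\|_\infty\le(1-\as)\|\delta\|_\infty$. By H\"older's inequality,
\[
 \nabla\Upsilon(\delta)\cdot B(Q^\star+\delta)\le4\|\delta\|_q^3\|\delta+B(Q^\star+\delta)\|_q-4\Upsilon(\delta)\le-2\as\Upsilon(\delta).
\]
Define $L_t=\Upsilon(\Delta_t)+\alpha_t\nabla\Upsilon(\Delta_t)\cdot\{\varepsilon_t+h_{\Delta_t}(Y_t)\}$. By Young's inequality,
\begin{equation}\label{eq:lyap}
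 |L_t-\Upsilon(\Delta_t)|\le\tfrac12\Upsilon(\Delta_t)+C\alpha_t^4 .
\end{equation}
Put $r_t=\alpha_t^2(|\Delta_t|+\alpha_t)^2$. Taylor's formula gives
\[
 \Upsilon(\Delta_{t+1})=\Upsilon(\Delta_t)+\alpha_t\nabla\Upsilon(\Delta_t)\cdot\{B(Q_t)+\varepsilon_t+h_{\Delta_t}(Y_t)-Kh_{\Delta_t}(Y_t)\}+O(r_t).
\]
By \eqref{eq:reg} and the Lipschitz property of $h_\delta$, the correction term in $L_{t+1}$ has conditional mean given $\cF_t$ equal to
\[
 \alpha_{t+1}\nabla\Upsilon(\Delta_{t+1})\cdot Kh_{\Delta_{t+1}}(Y_t)=\alpha_t\nabla\Upsilon(\Delta_t)\cdot Kh_{\Delta_t}(Y_t)+O(r_t).
\]
Adding the two displays gives $\E L_{t+1}\le\E L_t-2\as\alpha_t\E\Upsilon(\Delta_t)+C\E r_t$. Young's inequality gives $Cr_t\le\frac12\as\alpha_t\Upsilon(\Delta_t)+C'\alpha_t^3$. Together with \eqref{eq:lyap}, this yields $\E L_{t+1}\le(1-\as\alpha_t)\E L_t+C\alpha_t^3$. Apply Lemma~\ref{lem:compare}, and then \eqref{eq:lyap} once more.
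\end{proof}

\begin{lemma}\label{lem:weights}
For a regular schedule, $\|G_{-1}\|$, $\|W_t\|$ and $\|\Lambda_t\|$ are at most $C$, and
\[
 \sum_{t<n}\|\Lambda_t\|^2\le Cn\cE_n,\qquad \sum_{t<n}\alpha_t\|\Lambda_t\|+\sum_{t=1}^{n-1}\|W_t-W_{t-1}\|\le C\Omega_n .
\]
More generally, if matrices $\Lambda_t'$ satisfy
\begin{equation}\label{eq:backward}
 u_{t-1}\Lambda'_{t-1}=(u_tI-A)\Lambda_t'+F_t,\qquad1\le t<n,
\end{equation}
then $\sum_t\|\Lambda'_t\|^2\le C\{u_{n-1}\|\Lambda'_{n-1}\|^2+\sum_t\|F_t\|^2\}$. The matrices $\Lambda_t$ satisfy \eqref{eq:backward} with $F_t=(u_t-u_{t-1})I$.
\end{lemma}

\begin{proof}
Let $k=4/(3\as)$. We have $\|G_{n-1}\|=1\le ku_{n-1}$. If $t\ge1$ and $\|G_t\|\le ku_t$, then
\[
 \|G_{t-1}\|\le1+k(u_t-\as)\le ku_{t-1}.
\]
This proves the uniform bounds, since also $\|G_{-1}\|\le1+\|G_0\|$. Next, subtract the identities $AG_t=u_t(I+\Lambda_t)$ at times $t$ and $t-1$, and use \eqref{eq:increment}. This gives \eqref{eq:backward} for $\Lambda_t$.

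For a solution of \eqref{eq:backward}, let $\lambda_t=\|\Lambda_t'\|$. Since $\|u_tI-A\|\le u_t-\as\le u_{t-1}-1/k$,
\begin{equation}\label{eq:lambda}
 \lambda_{t-1}\le(1-\alpha_{t-1}/k)\lambda_t+(\alpha_{t-1}/k)\,k\|F_t\| .
\end{equation}
Square this convex combination and multiply by $u_{t-1}$. By convexity and regularity,
\[
 u_{t-1}\lambda_{t-1}^2\le(u_t-\as/2)\lambda_t^2+k\|F_t\|^2 .
\]
Summing over $t$ proves the general bound. Since $\|\Lambda_{n-1}\|\le1$, it implies $\sum_t\|\Lambda_t\|^2\le Cn\cE_n$.

For $\Lambda_t$ itself, $\alpha_{t-1}\|F_t\|=|\alpha_{t-1}/\alpha_t-1|$. Summing \eqref{eq:lambda} therefore gives $\sum_t\alpha_t\|\Lambda_t\|\le C\Omega_n$. The remaining bound follows from
\[
 A(W_{t-1}-W_t)=\Lambda_{t-1}-\Lambda_t=\alpha_{t-1}\{(u_t-u_{t-1})(I+\Lambda_t)-A\Lambda_t\}.\qedhere
\]
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

\begin{lemma}\label{lem:compare}
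Let the schedule be regular and let $k\in\{1,2\}$. If $z_0\le C$ and $z_{t+1}\le(1-\as\alpha_t)z_t+C\alpha_t^{k+1}$, then $z_t\le C'\alpha_t^k$.
\end{lemma}

\begin{proof}
Regularity gives $\alpha_{t+1}^k\ge(1-\as\alpha_t/2)\alpha_t^k$. The claim follows by induction with $C'=\max\{C\alpha_0^{-k},2C/\as\}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Uniformly over $m\in\R^d$ and $\Gamma\succeq0$ with $\|\Gamma\|\le C$,
\[
 \Wa(\N(m,S+\Gamma),\N(0,S))\asymp|m|+\tr\Gamma+\sqrt{\tr(\Pi_0\Gamma)} .
\]
\end{lemma}

\begin{proof}
Let $X\sim\N(0,S+\Gamma)$. Then $\E|X-\Pi X|\le\sqrt{\tr(\Pi_0\Gamma)}$. On $\ran\Pi$, both $S$ and $S+\Pi\Gamma\Pi$ are bounded below by $cI$, and the matrix square root is Lipschitz on such matrices. Coupling through one standard Gaussian vector gives $\Wa(\Pi X,\N(0,S))\le C\tr\Gamma$. This proves the upper bound.

Linear test functions give the lower bound $|m|$. A shift can only increase the absolute mean of a centered Gaussian variable, so the test function $|x_j|$ gives the lower bound $\sqrt{2/\pi}\,(\sqrt{S_{jj}+\Gamma_{jj}}-\sqrt{S_{jj}})$. This is at least $c\Gamma_{jj}$ for every $j$, and it equals $\sqrt{2\Gamma_{jj}/\pi}$ for noiseless $j$.
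\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a PJ family, Propositions~\ref{prop:bias} and~\ref{prop:clt} give
\begin{equation}\label{eq:expansion}
 \Wa\Bigl(AX_n,\ \N\Bigl(\frac{T_n}{\sqrt n}Av,\ S+\Gamma_n\Bigr)\Bigr)\le C\sqrt{\Omega_nT_n/n}=o\Bigl(\frac{T_n}{\sqrt n}\Bigr).
\end{equation}
Since $A$ is invertible and $v\ne0$, Lemma~\ref{lem:gauss} and the triangle inequality give the two-sided estimate. The condition $v\ne0$ implies $S\ne0$, and $T_n\ge\alpha_0$. Proposition~\ref{prop:cov} therefore gives the last inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}

\begin{proof}
Summing \eqref{eq:split} and using \eqref{eq:poisson},
\[
 \sqrt n(X_n-M_n)=(G_{-1}-I)\Delta_0+\sum_{t<n}W_t\{\zeta_t-\zeta_{t+1}+m_{t+1}+\varphi(\Delta_t)+p_t\}.
\]
The first term is $O(1)$. By summation by parts and Lemma~\ref{lem:weights}, the $\zeta$ terms contribute $O(\Omega_n)$. The martingale has $L^2$ norm $O(\sqrt{T_n})$. Since optimal actions are unique, $\varphi_0=0$. So \eqref{eq:local} and Lemma~\ref{lem:moments} give $\sum_t\E|\varphi(\Delta_t)|\le C\Omega_n$.

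It remains to treat $p_t$. On a fixed ball around zero, $f_\delta=(A-\widehat A)\delta$. There $h_\delta=\Psi\delta$, where $\Psi$ is the Poisson solution for $A-\widehat A$. Put $\mathsf b(y)=(K\Psi)(y)\varepsilon(y)$, and note that $\bar\mu\mathsf b=Av$.

If $\Delta_t$ and $\Delta_{t+1}$ both lie in the ball, then $p_t=\alpha_t(K\Psi)(Y_t)U(Q_t,Y_t)$. Otherwise $|\Delta_t|+|\Delta_{t+1}|\ge c$, while $|p_t|\le C\alpha_t$. In both cases,
\[
 |p_t-\alpha_t\mathsf b(Y_t)|\le C\alpha_t(|\Delta_t|+|\Delta_{t+1}|).
\]
The expected sum of these errors is at most $C\sum_t\alpha_t^{3/2}\le C\sqrt{\Omega_nT_n}$. By Lemma~\ref{lem:weights}, replacing $W_t$ by $A^{-1}$ in $\sum_t\alpha_tW_t\mathsf b(Y_t)$ costs $O(\Omega_n)$.

Finally, mixing gives $|\E\langle\mathsf b(Y_t)-Av,\mathsf b(Y_k)-Av\rangle|\le Ce^{-c|t-k|}$. Hence
\[
 \E\Bigl|\sum_{t<n}\alpha_tA^{-1}\mathsf b(Y_t)-T_nv\Bigr|^2\le C\sum_{t<n}\alpha_t^2\le C\Omega_n .
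\]
By \eqref{eq:reg}, each error above is $O(\sqrt{\Omega_nT_n})$ in $L^1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cov}}

\begin{proof}
Let $L=I$ in Type I and $L=\Pi_0$ in Type II. Put $e=\tr(L\Gamma_n)=n^{-1}\sum_t\|L\Lambda_tS^{1/2}\|_F^2$. It suffices to prove
\[
 e+n^{-1}\ge cT_n^{-2}\qquad\text{and}\qquad e+n^{-1}\ge cu_{n-1}/n .
\]

\emph{The total stepsize.} We have $LA^{-1}S^{1/2}\ne0$. In Type II, this holds because $\ran\Pi$ is not invariant under $A$, and hence not under $A^{-1}$. By \eqref{eq:increment},
\[
 \sum_{t<n}\alpha_tG_t=nA^{-1}+O(1),\qquad \max_t\|LG_tS^{1/2}\|_F\le C+n\sqrt e,
\]
where the second bound uses $G_{n-1}=I$ and Cauchy--Schwarz. Thus $cn\le T_n(C+n\sqrt e)$ for $n\ge n_0$, which is the first inequality.

\emph{The final stepsize.} Let $\alpha=\alpha_{n-1}$ and $m=\lfloor u_{n-1}/8\rfloor$, so $m\le n$ for $n\ge n_0$. If $m<2$, the second inequality is trivial. Otherwise $1/16\le\alpha m\le1/8$, and $\alpha/2\le\alpha_t\le2\alpha$ for $n-m\le t<n$.

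For these $t$ we have $\|AW_t\|\le2\cdot2\alpha m\le1/2$. So the diagonal entries of $\Lambda_t$ have absolute value at least $1/2$. In Type I this gives $ne\ge cm$.

In Type II, choose a noiseless $i$ and a noisy $j$ with $A_{ij}<0$. All factors $I-\alpha_tA$ are nonnegative. A product of $l<m$ factors from the final interval therefore has $(i,j)$ entry at least $l(\alpha/2)|A_{ij}|(1-2\alpha)^m\ge cl\alpha$. Hence
\[
 -\sum_{t=n-m+1}^{n-1}(\Lambda_t)_{ij}=(G_{n-m})_{ij}\ge c\alpha m^2\ge c'm .
\]
Cauchy--Schwarz again gives $ne\ge cm$.
\end{proof}

\section{Proof of Theorem \ref{thm:cycloid}}

The theorem follows from a sharp form of the trade-off between $T_n$ and $\Gamma_n$.

\begin{proposition}\label{prop:sharp}
Let $S\succ0$.
\begin{enumerate}
\item[(a)] For a PJ family with $T_n=o(n)$ and every $w\ne0$, $\liminf_nT_n^2\,w^\top\Gamma_nw\ge4\pi^2w^\top\Sigma_\infty w$.
\item[(b)] The schedules \eqref{eq:cycloid} form a PJ family with $T_n/\tau_n\to1$ and $T_n^2\Gamma_n\to4\pi^2\Sigma_\infty$.
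\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cycloid}]
Let $w=A^{-\top}z$, $\sigma^2=z^\top\Sigma_\infty z$ and $\sigma_n^2=\sigma^2+w^\top\Gamma_nw$. On the real line the quantile coupling is optimal. So \eqref{eq:expansion} and $z^\top v\ne0$ give
\[
 \Wa(z^\top X_n,z^\top Z_\infty)=(1+o(1))\,\E\Bigl|\frac{T_n}{\sqrt n}z^\top v+(\sigma_n-\sigma)\xi\Bigr| .
\]
Consider a subsequence along which this is $O(n^{-1/3})$; if there is none, the lower bound is trivial. Then $T_n=O(n^{1/6})$ and $\sigma_n\to\sigma$. Proposition~\ref{prop:sharp}(a), whose proof applies along subsequences, gives
\[
 \sigma_n-\sigma=\frac{w^\top\Gamma_nw}{\sigma_n+\sigma}\ge(1-o(1))\kappa_zT_n^{-2}.
\]
The map $(m,s)\mapsto\E|m+s\xi|$ is homogeneous, and it is nondecreasing in $|m|$ and in $s\ge0$. Hence the distance is at least $(1-o(1))n^{-1/3}F_z(T_nn^{-1/6})$. This proves the lower bound. The minimum exists because $F_z$ is continuous and tends to infinity at $0$ and at $\infty$. For the cycloid schedule, part (b) gives $T_n\sim\tau n^{1/6}$ and $\sigma_n-\sigma\sim\kappa_zT_n^{-2}$, which proves the stated limit.
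\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}[Proof of (a)]
We first prove a variational inequality of the classical brachistochrone type. Let $f\in H_0^1(0,1)$ be nonnegative, with $k=\int_0^1dx/f<\infty$. We claim that
\begin{equation}\label{eq:variational}
 \int_0^1(f')^2\ge4\pi^2/k^2 .
\end{equation}
Let $M=\max f$. Each level in $(0,M)$ is attained at least twice, so
\[
 \pi\sqrt M=2\int_0^M\sqrt{\frac1y-\frac1M}\,dy\le\int_0^1|f'|\sqrt{\frac1f-\frac1M}\le\Bigl(\int_0^1(f')^2\Bigr)^{1/2}\Bigl(k-\frac1M\Bigr)^{1/2}.
\]
Now \eqref{eq:variational} follows from $k-1/M\le k^2M/4$.

Pass to a subsequence on which $T_n^2w^\top\Gamma_nw$ has a finite limit $\lambda$. Put $y_t=S^{1/2}G_t^\top w$ and $y_\star=S^{1/2}A^{-\top}w$. Then $|y_\star|^2=w^\top\Sigma_\infty w$, and \eqref{eq:increment} gives $\sum_t|y_t-y_{t-1}|^2=nw^\top\Gamma_nw$. Since $W_t=(I+\Lambda_t)A^{-1}$ and $S\succ0$, we have $|\alpha_ty_t-y_\star|\le C|y_t-y_{t-1}|$. As $T_n\to\infty$, it follows that
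\begin{equation}\label{eq:mean-weight}
 \frac1n\sum_{t<n}|\alpha_ty_t-y_\star|\longrightarrow0 .
\end{equation}
Let $f_n$ be the piecewise linear function with $f_n((t+1)/n)=T_n|y_t|/n$ for $-1\le t<n$. Its endpoint values are $O(T_n/n)=o(1)$, and $\int(f_n')^2\le T_n^2w^\top\Gamma_nw$. A further subsequence converges uniformly, and weakly in $H^1$, to a nonnegative $f\in H_0^1$ with $\int(f')^2\le\lambda$. For every $\epsilon>0$, \eqref{eq:mean-weight} gives
\[
 1=\sum_{t<n}\frac{\alpha_t}{T_n}\ge\frac1n\sum_{t<n}\frac{\alpha_t|y_t|}{f_n((t+1)/n)+\epsilon}\longrightarrow|y_\star|\int_0^1\frac{dx}{f+\epsilon}.
\]
Thus $\int dx/f\le1/|y_\star|$, and \eqref{eq:variational} yields $\lambda\ge4\pi^2|y_\star|^2$.
\end{proof}

\begin{proof}[Proof of (b)]
The parametrization gives $g'=2\pi\cot(\phi/2)$. So $g$ is concave and symmetric, $g(x)\asymp\min\{x,1-x\}^{2/3}$, and
\[
 \int_0^1\frac{dx}g=1,\qquad\int_0^1(g')^2=4\pi^2 .
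\]
We can write $u_t=u_0+\frac{n-1}{\tau_n}g_n(\frac t{n-1})$, where $g_n(x)=\min\{\frac{\as\tau_n}4\min\{x,1-x\},g(x)\}$. The function $g_n$ is concave with $|g_n'|\le\as\tau_n/4$, so the schedule is regular.

The function $g_n$ differs from $g$ only on two shrinking end intervals, where it is a chord of $g$. By Jensen's inequality, $g_n'\to g'$ in $L^2$. The numbers $\tau_n(u_t-u_{t-1})$ are the averages of $g_n'$ over the grid cells. Hence the step function with these values also converges to $g'$ in $L^2$.

For $0<t<n-1$,
\[
 \alpha_t\le\frac C{\min\{t,n-1-t\}}+\frac{\tau_n}{(n-1)g(t/(n-1))}.
\]
This gives $T_n\le(1+o(1))\tau_n$ and $\sum_t\alpha_t^2=O(1)$. Fatou's lemma gives $T_n\ge(1-o(1))\tau_n$. Since $u_t$ is unimodal and $O(n)$, we get $\Omega_n=O(\log n)$. So the schedules form a PJ family.

Fix $\psi\in C_c^1(0,1)$ and let $\psi_t=\psi(t/(n-1))$. The matrices $\Lambda_t'=\tau_n\Lambda_t-\psi_tA^{-1}$ satisfy \eqref{eq:backward} with
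\[
 F_t=\{\tau_n(u_t-u_{t-1})-\psi_t\}I+(u_t\psi_t-u_{t-1}\psi_{t-1})A^{-1}.
\]
The second term has norm at most $C_\psi(|u_t-u_{t-1}|+u_t/n)$, and the mean square of this over $t$ is $O(\tau_n^{-2})$. Also $u_{n-1}\|\Lambda'_{n-1}\|^2=O(\tau_n^2)=o(n)$. Lemma~\ref{lem:weights} therefore gives
\[
 \limsup_n\frac1n\sum_{t<n}\|\tau_n\Lambda_t-\psi_tA^{-1}\|^2\le C\|g'-\psi\|_{L^2}^2,
\]
with $C$ independent of $\psi$. Letting $\psi\to g'$ in $L^2$, we conclude that $\tau_n^2\Gamma_n\to A^{-1}SA^{-\top}\int(g')^2=4\pi^2\Sigma_\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}

In this section the schedule is arbitrary and all constants are absolute. The coordinate $(1,2)$ will detect the bias, and the coordinate $(1,1)$ will detect the excess variance.

By induction, $Q_t(s,0)=V^\star(s)$ and $Q_t(s,1),Q_t(s,2)\le5/16$ for all $t$ and $s$. Thus $V(Q_t)=V^\star$ on every path. The indicators $o_t=\one\{s_t=1\}$ are independent fair bits, independent of the actions. Let $\eta_t$ be independent fair signs that choose between states $3$ and $4$ when $a_t=1$ and $o_{t+1}=0$.

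For $j\in\{1,2\}$, the visit indicators $\chi_t=o_t\one\{a_t=j\}$ are i.i.d.\ Bernoulli with mean $p=1/6$. The joint law of $(\chi_t,o_t)_{t\ge0}$ is the same for both $j$, so we omit $j$ from the notation. Define
\[
 \widehat G_t=\sum_{k=t+1}^n\prod_{l=t+1}^{k-1}(1-\alpha_l\chi_l),\qquad\widehat W_t=\alpha_t\widehat G_t,\qquad g_t=\E\widehat G_t,\qquad w_t=\alpha_tg_t,
\]
all equal to zero at $t=n$. Put
\[
 \mathsf J=\widehat G_{-1}-1\ge0,\qquad \mathsf N=\sum_{t<n}\chi_t\widehat W_t(o_{t+1}-\tfrac12),\qquad \iota_t=\chi_t(1-o_{t+1}).
\]
We have $Q^\star(s,1)=1/4$ and $Q^\star(s,2)=7/32$. Unrolling the two scalar recursions, with $j=1$ and $j=2$ respectively, gives
\begin{equation}\label{eq:exact}
 16\sqrt n\,X_n(1,1)=-4\mathsf J+\sum_{t<n}\iota_t\widehat W_t\eta_t,\qquad
 16\sqrt n\,X_n(1,2)=-\tfrac72\mathsf J+\mathsf N .
\end{equation}
The relation $\widehat G_{t-1}=1+\widehat G_t-\chi_t\widehat W_t$ implies
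\begin{equation}\label{eq:identities}
 \sum_{t<n}\chi_t\widehat W_t=n-\mathsf J,\qquad g_{t-1}=g_t+1-pw_t .
\end{equation}

\begin{proposition}\label{prop:probe}
Let $\omega_n=\Wa(X_n,Z_\infty)+n^{-1/2}$ and $\mathsf D_n=n^{-1}\sum_{t<n}\iota_t(1-p\widehat W_t)_+^2$. If $\omega_n\le1$, then
\[
 \sum_{t<n}\alpha_tw_{t+1}\le C\sqrt n\,\omega_n,\qquad \E\mathsf D_n\le C\omega_n,\qquad \sum_{t<n}(1-pw_t)_+\le Cn\sqrt{\omega_n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\omega=\omega_n$ in parts (a) and (c), and $\omega=\max_{n/2\le k\le n}\omega_k$ in part (b). It suffices to prove the bounds for $\omega$, and we may assume that $\omega$ is below a small absolute constant. Use the weights of horizon $n$, and call $t$ \emph{good} if $pw_t\ge1/2$. By the third bound of Proposition~\ref{prop:probe}, all but $n/100$ of the indices $t<n$ are good.

(a) By \eqref{eq:identities} and the same bound, $g_t\le1+Cn\sqrt\omega\le C'n\sqrt\omega$. So every good $t$ has $\alpha_t\ge c/(n\sqrt\omega)$. For at least $n/2$ indices, both $t$ and $t+1$ are good. Therefore
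\[
 c/\sqrt\omega\le\sum_{t<n}\alpha_tw_{t+1}\le C\sqrt n\,\omega,
\]
which gives $\omega\ge cn^{-1/3}$.

(b) The sum of $\alpha_t$ over those $t$ for which $t+1$ is good is at most $C\sqrt n\,\omega$. Hence, for a large constant $C_1\ge8$, at most $n/20$ indices have $\alpha_t>\bar\alpha:=C_1\omega/\sqrt n$. Call these indices exceptional.

Let $m=\lfloor1/\bar\alpha\rfloor$, so $1\le m\le n/8$ for large $n$. Consider the disjoint blocks $\{k-m,\dots,k-1\}$ with $k\in\{n,n-m,\dots\}$ and $k\ge n/2$. There are at least $n/(2m)$ of them, so one contains at most $m/10$ exceptional indices. At the corresponding horizon $k$, every other index of this block has $\widehat W_t\le\bar\alpha m\le1$. Therefore
\[
 C\omega\ge\E\mathsf D_k\ge cm/n\ge c'/(\sqrt n\,\omega),
\]
which gives $\omega\ge cn^{-1/4}$.

(c) For a nonincreasing schedule the exceptional indices form an initial segment. So the argument of (b) applies with $k=n$.
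\end{proof}

\subsection{Proof of Proposition \ref{prop:probe}}

\begin{proof}
\emph{The bias.} We have $\widehat G_t=1+\widehat G_{t+1}-\chi_{t+1}\widehat W_{t+1}$. The variables $\chi_t$, $(\chi_{t+1},o_{t+1})$ and $\widehat G_{t+1}$ are independent, and $\E[\chi_{t+1}(o_{t+1}-\frac12)]=p/2$. Hence
\[
 16\sqrt n\,\E X_n(1,2)=-\frac72\E\mathsf J-\frac{p^2}2\sum_{t<n}\alpha_tw_{t+1}.
\]
The two terms have the same sign, and $|\E X_n|\le\omega_n$. This proves the first bound and gives $\E\mathsf J\le C\sqrt n$. Since $\E|X_n|\le\E|Z_\infty|+1$, \eqref{eq:exact} also gives $\E|\mathsf N|\le C\sqrt n$. By equality in law, these two estimates hold for $j=1$ as well.

\emph{The excess variance.} Take $j=1$ and condition on all $(o_t,a_t)$. By \eqref{eq:exact}, $16X_n(1,1)$ is then a constant plus $\sum_tc_t\eta_t$, where $c_t=\iota_t\widehat W_t/\sqrt n$. Its conditional variance is $\mathsf V=\sum_tc_t^2$. By \eqref{eq:identities}, $\sum_t\iota_t\widehat W_t=(n-\mathsf J)/2-\mathsf N$. Expanding around $1/p$ gives
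\[
 \mathsf V=\frac1n\sum_{t<n}\iota_t\Bigl(\widehat W_t-\frac1p\Bigr)^2+\frac{n-\mathsf J-2\mathsf N}{pn}-\frac1{p^2n}\sum_{t<n}\iota_t .
\]
The $\iota_t$ are $1$-dependent with mean $p/2$, and $1/(2p)=3$. Therefore
\begin{equation}\label{eq:excess}
 \mathsf V\ge3+\mathsf D_n-\mathsf E\qquad\text{for some }\mathsf E\ge0\text{ with }\E\mathsf E\le Cn^{-1/2}.
\end{equation}
Every noisy pair $x$ has $A\mathbf e_x=\mu(x)\mathbf e_x$. Thus $\Sigma_\infty=D^{-1}SD^{-1}$, and $16Z_\infty(1,1)\sim\N(0,3)$.

As in the lower bounds of \cite{BMNS26}, we detect excess variance with a bounded test function. Here it must also cope with large coefficients $c_t$. Let
\[
 h(x)=\int_0^1\cos(\lambda x/2)\,d\lambda,\qquad \psi(y)=\int_0^1e^{-\lambda^2y/8}\,d\lambda .
\]
Then $h$ is Lipschitz, $\E h(16Z_\infty(1,1))=\psi(3)$, and $\psi(4)\ge5/6$. The conditional mean of $h(16X_n(1,1))$ is at most $\int_0^1\prod_t|\cos(\lambda c_t/2)|\,d\lambda$.

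If all $c_t\le\pi$, this integral is at most $\psi(\mathsf V)$, because $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$. If some $c_t>\pi$, keep only that factor. Cauchy--Schwarz then gives the bound $(\frac12+\frac1{2\pi})^{1/2}<\frac56$. In both cases the conditional mean is at most $\psi(\min\{\mathsf V,4\})$.

The function $y\mapsto\psi(\min\{y,4\})$ is nonincreasing and Lipschitz on $[0,\infty)$, and $\psi'\le-c$ on $[3,4]$. Since $0\le\mathsf D_n\le1$, \eqref{eq:excess} gives
\[
 \E h(16X_n(1,1))\le\psi(3)-c\,\E\mathsf D_n+Cn^{-1/2}.
\]
This proves $\E\mathsf D_n\le C\omega_n$.

\emph{The mean weights.} On $\{\iota_t=1\}$ we have $\widehat W_t=\alpha_t(1+\widehat G_{t+1})$, and $\widehat G_{t+1}$ is independent of $\iota_t$. By \eqref{eq:identities}, $\alpha_t(1+g_{t+1})=w_t+p\alpha_tw_{t+1}$. Jensen's inequality gives
\[
 \E\mathsf D_n\ge\frac p{2n}\sum_{t<n}(1-pw_t-p^2\alpha_tw_{t+1})_+^2 .
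\]
By Cauchy--Schwarz and the first two bounds, $\sum_t(1-pw_t)_+\le Cn\sqrt{\omega_n}+C\sqrt n\,\omega_n$. This proves the third bound.
\end{proof}

\end{document}
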